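\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\fc}{\mathfrak c}\newcommand{\fa}{\mathfrak a}
\newcommand{\sL}{\mathsf L}\newcommand{\sN}{\mathsf N}
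\newcommand{\Mi}{\texttt{MiFGD}}

\title{Accelerated quantum state reconstruction\\ without restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Kollias, Kalev, Wei and Kyrillidis introduced Momentum-Inspired Factored Gradient Descent (\Mi) for tomography of rank-$r$ states in dimension $d=2^n$. Their convergence theorem assumes the restricted isometry property (RIP) and a warm start, and its bound has an error floor. They left open the case of few Pauli bases, where the RIP fails, and suggested that $O(r\log d)$ random bases suffice. We prove this for states with any spectrum and Haar-typical eigenvectors, for ranks up to a small power of $d$. From an explicit spectral initialization, \Mi{} converges to the exact state with contraction factor $1-c/\sqrt\tau$, where $\tau$ is the condition number of the state. This dependence on $\tau$ is optimal for the method. The same conclusion holds for every set of at least $Crd\log^4d$ Pauli monomials whose bias is bounded away from one. The bias condition is easy to check and is weaker than the RIP.
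\end{abstract}

\section{Introduction}
Quantum state tomography (QST) estimates the density matrix of $n$ qubits from measurements. Two costs grow with $d=2^n$: the number of measurement settings, and the work of fitting a state to the data. For states of rank $r\ll d$, Kim et al.~\cite{KKKWK} reduce the second cost with \Mi, which is Nesterov's iteration on a $d\times r$ factor.

Their main result \cite[Theorem 2]{KKKWK} requires an RIP constant $\delta_{2r}\le1/10$ and a starting point close to the solution. Its error bound contains a term, proportional to the momentum, that does not decay. The RIP is costly, because it takes $\Omega(d)$ Pauli settings (Proposition~\ref{prop:design}). Each setting yields $d$ numbers, however, and the Discussion of \cite{KKKWK} reports preliminary evidence that $O(r\log d)$ random settings are enough. The analysis of that case is left open there.

Recent local results \cite{FY,KW} give exact accelerated convergence sufficiently close to a manifold of minimizers. They do not settle this question. With $M$ settings, the loss grows like $s^4d/M$ at distance $s$ along a measured basis vector. Its curvature is thus bounded only on balls whose radius is exponentially small in $n$. One has to show that the momentum iterates avoid such directions.

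Our contributions, for states with Haar-typical eigenvectors, are these.
\begin{itemize}
\item[$i)$] We replace the hypothesis $\delta_{2r}\le1/10$ by $\beta<1$, where $\beta$ is the bias of the set of measured monomials. The bias is at most $\delta_2+2/d$, and the threshold $1$ is sharp.
\item[$ii)$] We prove convergence of \Mi{} from $O(r\log d)$ random Pauli bases, with a constant independent of the spectrum.
\item[$iii)$] The convergence is exact, with contraction factor $1-1/(9\sqrt{\kappa\tau})$, where $\kappa=(1+\beta)/(1-\beta)$. The iteration is not modified: it uses no truncation, projection, restart or fresh data.
\item[$iv)$] No warm start is assumed. For pure states, one top-eigenvector computation suffices.
\end{itemize}

\section{Results}
\subsection{Setup}
A Pauli monomial is an element of $\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$. For a set $S$ of $m$ monomials and a normalization $M>0$, define
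\begin{equation}\label{eq:A}
\cA(X)=M^{-1/2}\big(\Tr PX\big)_{P\in S},\qquad y=\cA(\rho^\star).
\end{equation}
The RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|\cA(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all Hermitian $X$ of rank at most $k$.

The state is $\rho^\star=U^\star U^{\star\dagger}$ with $U^\star=V\Sigma^{1/2}$. Here $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r)$ is fixed and has trace one, and $V\in\mathbb C^{d\times r}$ is a Haar-random isometry. The algorithm is given $r$ and numbers $\bar\sigma,\tau$ with $\bar\sigma/\tau\le\sigma_r\le\sigma_1\le\bar\sigma$.

Let $\cG$ consist of the $2d^2$ maps $x\mapsto Qx$ and $x\mapsto Q\bar x$, where $Q$ is a monomial. They act on matrices column by column. For $g\in\cG$ and a monomial $P$, we have $gPg^{-1}=\chi_g(P)P$ with $\chi_g(P)=\pm1$.

\begin{definition}[Bias]
The bias of $S$ is $\max_{g\ne\id}\big|\frac1m\sum_{P\in S}\chi_g(P)\big|$.
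\end{definition}
Two Walsh--Hadamard transforms of length $d^2$ compute it.

\subsection{\Mi{} and the main result}
Starting from $Z_0=U_0$, the iteration of \cite{KKKWK} is
\begin{equation}\label{eq:mifgd}
U_{i+1}=Z_i-\eta\,\cA^\dagger\big(\cA(Z_iZ_i^\dagger)-y\big)Z_i,\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i).
\end{equation}

\begin{theorem}[Convergence without RIP (informal)]
Suppose the data come from $Cr\log d\le d^{1/50}$ random Pauli bases, or from any $Crd\log^4d$ monomials with bias bounded away from one. For most states of any given rank-$r$ spectrum, spectrally initialized \Mi{} reaches error $\epsilon$ in $O(\sqrt\tau\log(1/\epsilon))$ iterations, for every $\epsilon\in(0,1/2)$.
\end{theorem}
The formal statement is Theorem~\ref{thm:main} in the Methods section.

\subsection{Measuring in Pauli bases}
A setting $\alpha\in\{x,y,z\}^n$ \emph{measures} the $d$ monomials whose $k$th factor is $I$ or $\sigma_{\alpha_k}$ for each $k$. Their expectations are the Walsh--Hadamard transform of its outcome probabilities. Given $M$ settings, we let $S$ be the set of all monomials they measure, so a shared monomial is used once.

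\begin{definition}[Spread settings]
A list of $M\ge3$ settings is $\beta$-spread if
\begin{itemize}
\item[(S1)] on each qubit, each letter is used at most $\beta M$ times;
\item[(S2)] at most $\sqrt{d/M}$ monomials are measured by more than one setting;
\item[(S3)] any three of the settings use three different letters on some qubit.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:design}
(a) If $M=m/d$ and $\delta_2<1$, then $S$ has bias at most $\delta_2+2/d$.

(b) If $m\ge d$ and some multiple of $\cA$ has $\delta_1\le1/10$, then measuring $S$ takes at least $9d/22$ settings.

(c) Draw $M\ge C\log d$ settings independently and uniformly. The following hold with probability at least $1-Cd^{-1/30}$. If $M\le d^{1/50}$, the settings are $\frac12$-spread. If $M\le\sqrt d$, then $|S|\ge0.9Md$ and $S$ has bias at most $\frac23$.
\end{proposition}

\section{Discussion}
Compared with \cite[Theorem 2]{KKKWK}, our theorem drops the RIP, the warm start and the error floor. In exchange it concerns Pauli measurements of most states, so it does not contain a guarantee for every state. No such guarantee is possible from few random bases (Proposition~\ref{prop:limits}). As in \cite{KKKWK}, the data are noiseless. The constants are large and we have not optimized them. We do not know whether \Mi{} needs the product $r\log d$ when $r$ grows.

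\subsection{Related Work}
\emph{Acceleration in factored problems.} Li and Lin \cite{LL} prove local acceleration under restricted strong convexity, for a method with alternating constraints. Acceleration near manifolds of minimizers is studied in \cite{GW,KW,FY}. The purely local Step 5 of our proof is of this kind, and we claim no novelty for it. Preconditioning removes $\tau$ from the rate under the RIP \cite{TMC}. St\"oger and Zhu \cite{SZ} obtain sample complexity linear in $r$ for factored gradient descent with Gaussian measurements.

\medskip\noindent\emph{QST from few settings.} Liu \cite{Liu} proves the RIP for $O(rd\log^6d)$ random monomials. Acharya, Kypraios and Gu\c t\u a \cite{AKG} prove concentration of the Fisher information with $O(r\log d)$ Haar-random bases and leave Pauli bases open. Cho and Kim \cite{CK} use a nearly minimal number of shallow Clifford bases, which require entangling gates. For pure states there are tailored schemes with $O(n)$ local bases \cite{PZD} and nearly time-optimal Pauli schemes \cite{GGHSS}. Kajisa \cite{Kaj} studies a rank-one landscape without the RIP, for a different loss. None of these gives a rate for \eqref{eq:mifgd} from few Pauli bases.

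\medskip\noindent\emph{Techniques.} Leave-one-out arguments show that iterates avoid directions of high curvature \cite{MWCC}, also with momentum \cite{MM}. They need independent measurement vectors. We instead draw randomness from the signal, an idea used for structured phase retrieval in \cite{DB}. Our transfer lemma adapts the Maurey--Pisier rotation argument \cite{Pis}. Iterating the noncommutative Khintchine inequality is a standard device \cite{HP}, and near-orthogonality of shifts of a random vector appears in \cite{PR}. Small-bias sets of Pauli operators appear in \cite{AS}. The initialization combines multi-step spectral initialization \cite{Tu} with decreasing soft thresholds \cite{MGC}.

\section{Methods}
Fix $\beta\in(0,1)$. Put $\kappa=\frac{1+\beta}{1-\beta}$ and $\beta_j=\beta+j(1-\beta)/6$ for $j=1,\dots,5$. Let $\phi$ be any smoothed soft threshold with
\[
\phi\in C^1(\mathbb R),\qquad 0\le\phi'\le1,\qquad \phi=0\text{ on }(-\infty,\beta_3],\qquad \phi(x)\ge x-\beta_4 .
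\]
Functions act on Hermitian matrices through their eigenvalues.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $X_0=0$ and $t_k=\bar\sigma\beta_5^k$. For $k=0,\dots,K$, compute
\[
Y_k=X_k-\cA^\dagger(\cA(X_k)-y),\qquad X_{k+1}=t_k\,\phi(Y_k/t_k).
\]
\item Let $U_0U_0^\dagger$ be a best positive semidefinite approximation of $Y_K$ of rank at most $r$.
\item Run \eqref{eq:mifgd} with $\eta=\frac1{4\bar\sigma}$ and $\mu=\frac{1-\theta}{1+\theta}$, where $\theta=\frac1{3\sqrt{\kappa\tau}}$.
\end{enumerate}

\begin{theorem}[Exact accelerated convergence without RIP]\label{thm:main}
For each $\beta\in(0,1)$ there is $C=C(\beta)$ with the following property. Let the map \eqref{eq:A} be of one of two types:
\begin{itemize}
\item[(A)] $S$ is any set with bias at most $\beta$, and $M=m/d$. Put $M_0=r\log^4d$.
\item[(B)] $S$ is the set measured by $M$ settings that are $\beta$-spread. Put $M_0=r\log d$.
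\end{itemize}
Assume that either
\[
\text{(I)}\ \ M\ge CM_0\ \text{ and }\ K\ge C\log(\tau d),\qquad\text{or}\qquad
\text{(II)}\ \ M\ge C\tau^CM_0\ \text{ and }\ K\ge C\log\tau .
\]
Then, with probability at least $1-(K+1)^2d^{-10}$ over $V$, Algorithm 1 satisfies
\[
\min_{R\text{ unitary}}\|U_i-U^\star R\|_F\le\Big(1-\frac1{9\sqrt{\kappa\tau}}\Big)^i\qquad\text{for all }i\ge0 .
\]
\end{theorem}

By Proposition~\ref{prop:design}(c), type (B) covers $Cr\log d$ random bases when this number is at most $d^{1/50}$. Type (A) covers $Cr\log^4d$ random bases up to $\sqrt d$.

In case (I) the amount of data does not depend on $\tau$, and the initialization does more of the work. In case (II) the number of initialization rounds does not depend on $d$. For pure states we may take $\bar\sigma=\tau=1$ and $K=0$. Then $U_0$ comes from the top eigenpair of $\cA^\dagger(y)$, which is the initialization of \cite{KKKWK} up to a scalar.

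\begin{proposition}[Limits]\label{prop:limits}
(a) Bias $1$ does not suffice: if $\chi_g=1$ on $S$, then $\rho^\star$ and $g\rho^\star g^{-1}$ give the same data.

(b) The states $(|0\rangle^{\otimes n}\pm|1\rangle^{\otimes n})/\sqrt2$ give the same data in $M$ random settings with probability at least $1-M(2/3)^n$.

(c) For $r=1$, $\eta=1/4$ and any $M\le\frac19\log d$ settings, the solution is linearly unstable for every $\mu\in[0,1)$, with probability $1-o(1)$.

(d) Let $\tau=\sigma_1/\sigma_r$. On the event in the proof of Theorem~\ref{thm:main}, for all $\eta>0$ and $\mu\in[0,1)$, the linearization of \eqref{eq:mifgd} modulo rotations has spectral radius at least $1-C/\sqrt\tau$. For $\mu=0$ it is at least $1-C/\tau$.
\end{proposition}

The contraction factor printed in \cite[Theorem 2]{KKKWK} does not involve $\tau$. It is stated for $\eta\approx5/(2\sigma_r)$, while the lemmata supporting it assume $\eta\approx1/(4\sigma_1)$. The proof of (d) also applies under the RIP, so exact convergence at a $\tau$-free rate is impossible there too.

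\section{Detailed proof of Theorem~\ref{thm:main}}
Rescale so that $\bar\sigma=1$, and write $\rho,U$ for $\rho^\star,U^\star$. The symbol $\|\cdot\|$ denotes the spectral norm. Put
\[
\cT=\cA^\dagger\cA,\quad \cR=\cT-\Id,\quad A\diamond W=AW^\dagger+WA^\dagger,\quad \Pi=VV^\dagger,\quad \Pi_\perp=I-\Pi .
\]
Let $\eps=\eps_0$ in case (I) and $\eps=\eps_0\tau^{-5}$ in case (II), and let $\omega=\eps^{1/4}$. The constants $C,c$ below depend only on $\beta$. We choose $\eps_0$ small in terms of them, and then choose the constant of the theorem so that
\[
M\ge C\eps^{-12}M_0,\qquad t_K\le\tau^{-10},\qquad\text{and, in case (I),}\quad t_K\le\tau^{-10}d^{-2}.
\]
For both types $M\le d$; for (B), use (S2) and the fact that $I$ is shared. Hence $d$ is large, $r/d$ is small, and $\eps\ge1/d$. Also $\cT$ and $\cR$ have norm at most $d$ with respect to $\|\cdot\|_F$.

\paragraph{Frames.} Let $G\in\mathbb C^{d\times r}$ have independent centered circular complex Gaussian entries of variance $1/d$. Then $V=G(G^\dagger G)^{-1/2}$ is Haar. We regard all matrices in the algorithm as functions of $G$. A \emph{field} is a $C^1$ matrix-valued function on the full-rank $d\times r$ matrices. Let $\Gamma$ be the group of monomials times powers of $\sqrt{-1}$. A \emph{frame} is a $d\times r$ field with $W(\gamma G)=\gamma W(G)$ for all $\gamma\in\Gamma$.

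Take independent copies $G_1,G_2$ of $G$. Let $\cC$ be the union of the $16d^4$ arcs
\[
\cos(s)\,\gamma G_1+\sin(s)\,\gamma'G_2,\qquad s\in[0,\pi/2],\quad \gamma,\gamma'\in\Gamma .
\]
We prove the conclusion at every point of $\cC$. This suffices because $G_1\in\cC$.

A dot denotes a derivative in an arbitrary direction of unit Frobenius norm, not necessarily tangent to $\cC$. For a field $X$, let $\|X\|$ be the supremum of its spectral norm on $\cC$, and put
\[
\ell(X)=\sup_{\cC,\ \text{directions}}\|\dot X\|_F,\qquad |X|=\|X\|+\eps\,\ell(X).
\]
Then $|XX'|\le|X||X'|$. Fix a finite deterministic list $\cW$ of frames. Put $[W]=|W|$ if $W$ is a real multiple of a member of $\cW$, and $[W]=d^3|W|$ for any other frame. A Hermitian field has \emph{cost at most} $\fc$ if, near $\cC$, it equals a $C^1$-convergent series $\sum_jW_jW_j'^\dagger$ of frames with $\sum_j[W_j][W_j']\le\fc$.

All the probability is in the next lemma, which is proved in Section~\ref{sec:lemmata}.

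\begin{lemma}\label{lem:key}
With probability at least $1-|\cW|^2d^{-14}$, all points of $\cC$ have least singular value at least $1/2$, and the following hold for every frame $Z$.

(a) If a Hermitian field $X$ has cost at most $\fc$, then
\[
\|\cR(X)\|\le\beta\|X\|+C\sqrt\eps\,\fc,\qquad \|\cR(X)Z\|\le C\eps\,\fc\,[Z].
\]

(b) At a point of $\cC$, let $X=\sum_jA_j\diamond W_j$, with frames $W_j$, arbitrary matrices $A_j$, and $\sum_j\|A_j\|_F[W_j]\le\fa$. Then
\[
\|\cR(X)Z\|_F\le\Big(\frac\beta{\sqrt2}\|X\|_F+C\sqrt\eps\,\fa\Big)[Z].
\]
This applies, with $\fa=\fc/\eps$, to the derivative of a Hermitian field of cost at most $\fc$.
\end{lemma}

Our list consists of $V$, $V\Sigma$, $U$ and the following frames, defined below: $D_{k+1}V$, $W_j$, $W_j'$ for $j\le d$ in each round $k\le K$, and $H_i$ for $i\le d$. These are frames because $\cT$ commutes with conjugation by $\Gamma$. Since $|\cW|\le5(K+1)d$, the event of the lemma has the probability claimed in the theorem. From now on we work on this event.

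\paragraph{Two consequences.} Write $G=VJ$ with $J\succeq I/2$. Then $\Pi_\perp\dot V=\Pi_\perp\dot GJ^{-1}$. The skew-Hermitian matrix $V^\dagger\dot V$ solves $(V^\dagger\dot V)J+J(V^\dagger\dot V)=V^\dagger\dot G-\dot G^\dagger V$. Hence $\ell(V)\le2$. With $A=\dot V-\frac12\Pi\dot V$, the matrix $\Theta=AV^\dagger-VA^\dagger$ satisfies
\[
\Theta^\dagger=-\Theta,\qquad\Theta V=\dot V,\qquad\dot\rho=[\Theta,\rho],\qquad\|\Theta\|_F\le4 .
\]
Next, any $X=A\diamond V$ can be written in this form with $V^\dagger A$ Hermitian, and then $\|A\|_F\le\|X\|_F/\sqrt2$. Since $|\langle X,\cR X\rangle|\le2\|A\|_F\|\cR(X)V\|_F$, Lemma~\ref{lem:key}(b) gives
\begin{equation}\label{eq:tangent}
(1-\beta_1)\|X\|_F^2\le\langle X,\cT X\rangle\le(1+\beta_1)\|X\|_F^2\qquad\text{for all }X=A\diamond V .
\end{equation}

\paragraph{Step 1: the thresholding rounds.} Let $D_k=X_k-\rho$. We show by induction that
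\begin{equation}\label{eq:ind}
\|D_k\|\le t_k,\qquad\eps\,\ell(D_k)\le\omega t_k,\qquad D_k\text{ has cost at most }2t_k .
\end{equation}
This holds for $D_0=-V(V\Sigma)^\dagger$. Assume it for $k$, and write $t=t_k$ and $N=Y_k-\rho=-\cR(D_k)$. As $\sqrt\eps=\omega^2$, Lemma~\ref{lem:key} gives, for every frame $Z$,
\begin{equation}\label{eq:N}
\|N\|\le\beta_1t,\qquad\|NZ\|\le C\eps t[Z],\qquad\eps\|\dot NZ\|_F\le\frac{\beta_1}{\sqrt2}\,\omega t[Z].
\end{equation}
Put $\hat Y=Y_k/t$, $\hat N=\Pi_\perp N/t=\Pi_\perp\hat Y$, and $W_j=\hat N^jV$. The product rule and \eqref{eq:N} give
\[
|W_{j+1}|\le\beta_1\eps\,\ell(W_j)+0.8\,\omega[W_j].
\]
Thus $|W_1|\le\omega$, and $|W_{j+1}|\le\beta_2|W_j|$ for $1\le j<d$. For $j>d$ we use $\|\hat N\|\le\beta_1$ and $\eps\ell(\hat N)\le Cd$, which give $[W_j]\le Cd^4j\beta_1^{j-1}$. As $d$ is large and $\omega\ge1/d$, we obtain
\begin{equation}\label{eq:W}
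[W_j]\le\omega\beta_2^{j-1}\qquad\text{for all }j\ge1 .
\end{equation}

Let $\Pi_+$ be the spectral projection of $\hat Y$ on $(\beta_3,\infty)$. Every matrix $A$ with $A=\Pi_+A$ satisfies $A=VV^\dagger A+\hat N\hat Y^{-1}A$, where the inverse is taken on the range of $\Pi_+$. Iterating, and using $\beta_1<\beta_3$, we get
\begin{equation}\label{eq:krylov}
A=\sum_{j\ge0}W_jV^\dagger\hat Y^{-j}A .
\end{equation}
Take $A=\Pi_+$ and put $\Delta=\dot N-[\Theta,N]$. Then \eqref{eq:N} and \eqref{eq:W} give
\begin{equation}\label{eq:Delta}
\|\Pi_\perp\Pi_+\|\le C\omega,\qquad\sqrt2\,\eps\|\Delta\Pi_+\|_F\le\beta_1\omega t(1+C\omega)+C\eps t\le\beta_2\omega t .
\end{equation}

Let $h\in C^1(\mathbb R)$ vanish on $(-\infty,\beta_3]$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha}, $Y\mapsto h(Y)$ is $C^1$. In an eigenbasis of $Y$, its derivative multiplies entries by the divided differences of $h$. At $\hat Y$ these vanish on the diagonal block of $I-\Pi_+$, and they are at most $\|h'\|_\infty$ in modulus elsewhere. The derivative maps $[\Theta,\hat Y]$ to $[\Theta,h(\hat Y)]$. Since $\dot Y_k=[\Theta,Y_k]+\Delta$, \eqref{eq:Delta} yields
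\begin{equation}\label{eq:h}
\eps\,\big\|\,h(\hat Y)^{\bm\cdot}-[\Theta,h(\hat Y)]\,\big\|_F\le\beta_2\,\omega\,\|h'\|_\infty .
\end{equation}

Now $D_{k+1}=t(\phi(\hat Y)-\hat Y)+N$, and $\hat Y\succeq-\beta_1I$ implies $\|\phi(\hat Y)-\hat Y\|\le\beta_4$. So $\|D_{k+1}\|\le2t$ and $\|D_{k+1}V\|\le(\beta_4+C\eps)t$. Using \eqref{eq:h} and $\dot\rho=[\Theta,\rho]$, we get
\[
\eps\,\ell(D_{k+1})\le\beta_2\omega t+16\eps t\le\omega t_{k+1}.
\]
For $j\ge1$, put $h_j(x)=\phi(x)/x^j$ and $W_j'=h_j(\hat Y)V$. Both $|h_j|$ and $|h_j'|$ are at most $(j+1)\beta_3^{-j}$. Hence $|W_j'|\le C(j+1)\beta_3^{-j}$ by \eqref{eq:h}. Applying \eqref{eq:krylov} to $\phi(\hat Y)$, and using $\Pi_\perp D_{k+1}=t\Pi_\perp\phi(\hat Y)$, gives
\[
D_{k+1}=V(D_{k+1}V)^\dagger+t\sum_{j\ge1}W_jW_j'^\dagger .
\]
This identity holds, with local $C^1$ convergence, on the open set where $\hat N$ has norm below $\beta_2$. By \eqref{eq:W} the series contributes at most $C\omega t$ to the cost. Here geometric decay absorbs the factor $d^3$ in $[W_j']$ for $j>d$. The cost of $D_{k+1}$ is therefore at most $(\beta_4+C\omega)t\le t_{k+1}$. The cost bounds the norm, so \eqref{eq:ind} holds for $k+1$.

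\paragraph{Step 2: the initial point.} Take $k=K$ in the notation above, so that $t\le1/\tau$. By Weyl's inequality, at most $r$ eigenvalues of $\hat Y$ exceed $\beta_1$. Since $V^\dagger\hat YV\succeq(1-C\eps)I$, at least $r$ of them exceed $\beta_4$. Fix $h\in C^1(\mathbb R)$ with $h=0$ below $\beta_3$ and $h(x)=x$ above $\beta_4$. On $\cC$, the field $\rho_0=th(\hat Y)$ then equals $Y_K\Pi_+=U_0U_0^\dagger$, and
\[
\rho_0-\rho=N\Pi_+-\Pi(I-\Pi_+)Y_K+\Pi N(I-\Pi_+).
\]
The projections $\Pi$ and $\Pi_+$ have equal rank, so $\|\Pi(I-\Pi_+)\|=\|\Pi_\perp\Pi_+\|\le C\omega$. Also $\|(I-\Pi_+)Y_K\|\le t$ and $\|N\Pi\|\le C\eps t$. Together with \eqref{eq:h}, this gives $|\rho_0-\rho|\le C\omega t$.

The iteration \eqref{eq:mifgd} commutes with right multiplication by unitaries, so we may analyze any factor of $\rho_0$. With $V_1=V\Sigma^{-1/2}$, choose
\[
U_0=\rho_0V_1(V_1^\dagger\rho_0V_1)^{-1/2}.
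\]
To make this a frame, replace $x^{-1/2}$ by a $C^1$ function that agrees with it for $x\ge1/2$. We have $\rho V_1=U$ and $V_1^\dagger\rho V_1=I$. The binomial series and submultiplicativity give
\begin{equation}\label{eq:init}
|U_0-U|\le C\omega\tau t_K .
\end{equation}

\paragraph{Step 3: removing the rotations.} For $F\in\mathbb C^{d\times r}$, put
\[
\Xi(F)=\int_0^\infty e^{-s\Sigma}(U^\dagger F-F^\dagger U)e^{-s\Sigma}\,ds,\qquad\cP F=F-U\,\Xi(F).
\]
The matrix $\Xi(F)$ is skew-Hermitian, and $\Xi$ has norm at most $2\tau$ in each of $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$. The map $\cP$ is the real orthogonal projection onto the \emph{horizontal} space $\{E:U^\dagger E\text{ is Hermitian}\}$.

For a pair $x=(E,B)$, define $H=E+\mu B$ and
\begin{gather*}
B'=\mu B-\eta\,\cT(H\diamond U+HH^\dagger)(U+H),\qquad F=E+B',\\
\Phi(x)=\big((U+F)e^{-\Xi(F)}-U,\ B'e^{-\Xi(F)}\big).
\end{gather*}
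Let $x_0=(U_0-U,0)$ and $x_{i+1}=\Phi(x_i)$. Write $x_i=(E_i,B_i)$ and $H_i=E_i+\mu B_i$. By induction there are unitaries $R_i$ with $U_i=(U+E_i)R_i$ and $Z_i=(U+H_i)R_i$. So it suffices to bound $\|x_i\|_F$. The norm of a pair is the sum of the norms of its components.

Put $\cH H=\cT(H\diamond U)U$. The linear part of $\Phi$ is
\[
\sL x=\big(\cP(H-\eta\cH H),\ \mu B-\eta\cH H\big).
\]
Let $\sN=\Phi-\sL$. Define $\cH_0$ and $\sL_0$ in the same way, with $\Id$ in place of $\cT$. Lemma~\ref{lem:linear} shows that, at each point of $\cC$,
\begin{equation}\label{eq:linear}
\|\sL^ix\|_F\le\Lambda q^i\|x\|_F,\qquad\|\sL_0^ix\|\le\Lambda q^i\|x\|,\qquad\text{where }\Lambda=C\tau^3,\ q=1-\theta/2 .
\end{equation}
Put $q_1=1-\theta/3$. Since $\sum_{j<i}q^{i-1-j}q_1^j\le6q_1^i/\theta$, we have the following induction step. If $z_j\le2\Lambda q_1^jz_0$ for all $j<i$, and
\begin{equation}\label{eq:gronwall}
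z_i\le\Lambda q^iz_0+\Lambda\delta\sum_{j<i}q^{i-1-j}z_j\qquad\text{with }\Lambda\delta\le\theta/12,
\end{equation}
then $z_i\le2\Lambda q_1^iz_0$.

\paragraph{Step 4: the first $d$ iterations in case (II).} Let $x=x_j$ with $j\le d$ and $|x|\le1/\tau$. The fields $H\diamond U$ and $HH^\dagger$ have costs at most $C|x|$ and $|x|^2$. By Lemma~\ref{lem:key}, $|\cT(X)Z|\le C\fc[Z]$ whenever $X$ has cost at most $\fc$. So $B'$ differs from its linear part by at most $C|x|^2$, and $|B'|,|F|\le C|x|$. With $\Xi=\Xi(F)$,
\[
(U+F)e^{-\Xi}-U=\cP F+U(e^{-\Xi}-I+\Xi)+F(e^{-\Xi}-I).
\]
This proves the first of the following three bounds:
\begin{equation}\label{eq:three}
|\sN(x)|\le C\tau^2|x|^2,\qquad\|(\sL-\sL_0)x\|\le C\tau\eps|x|,\qquad\|\dot\sL x\|_F\le C\tau|x| .
\end{equation}
The second is Lemma~\ref{lem:key}(a) applied to $\cR(H\diamond U)U$. For the third, we have
\[
\dot\cH H=\cT(\dot U\diamond H)U+\cT(H\diamond U)\dot U .
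\]
This has Frobenius norm at most $C|x|$, by parts (b) and (a) of the lemma. The formula for $\Xi$ gives $\|\dot\cP A\|_F\le C\tau\|A\|$, which we apply to $A=H-\eta\cH H$.

At each point of $\cC$, we unroll the two recursions
\[
x_{j+1}=\sL_0x_j+(\sL-\sL_0)x_j+\sN(x_j),\qquad\dot x_{j+1}=\sL\dot x_j+\dot\sL x_j+\sN(x_j)^{\bm\cdot}.
\]
We use the spectral norm for the first and the Frobenius norm for the second. By \eqref{eq:init}, $|x_0|\le C\omega\tau^{-9}$. Suppose $|x_j|\le2\Lambda q_1^j|x_0|$ for all $j<i$, where $i\le d$. Then $|x_j|\le1/\tau$, and \eqref{eq:linear} and \eqref{eq:three} give \eqref{eq:gronwall} for $z_j=|x_j|$, with
\[
\Lambda\delta\le C\Lambda\big(\tau\eps+\tau^2\Lambda|x_0|\big)\le C\eps_0^{1/4}/\tau\le\theta/12 .
\]
Hence $|x_i|\le2\Lambda q_1^i|x_0|$ for all $i\le d$.

\paragraph{Step 5: the remaining iterations.} Fix a point of $\cC$. In the Frobenius norm, $\cT$ has norm at most $d$, and $\cH$ has norm at most $4$ by \eqref{eq:tangent}. The expansion in Step 4 therefore gives $\|\sN(x)\|_F\le Cd\tau^2\|x\|_F^2$ whenever $\|x\|_F\le1/(d\tau)$. By \eqref{eq:linear} and \eqref{eq:gronwall},
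\[
\|x_j\|_F\le c\,\tau^{-9}/d\quad\Longrightarrow\quad\|x_i\|_F\le2\Lambda q_1^{i-j}\|x_j\|_F\ \text{ for all }i\ge j .
\]
In case (I) the premise holds at $j=0$, by \eqref{eq:init}. In case (II) it holds at $j=d$, by Step 4, because $\tau\le d$ gives $q_1^d\le e^{-c\sqrt d}$. In both cases, for all $i\ge0$,
\[
\|x_i\|_F\le4\Lambda^2\sqrt r\,|x_0|\,q_1^i\le\sqrt{r/\tau}\;q_1^i .
\]
Undoing the scaling multiplies this by $\sqrt{\bar\sigma}$. Since $r\bar\sigma/\tau\le\Tr\rho^\star=1$ and $q_1=1-1/(9\sqrt{\kappa\tau})$, the theorem follows.\qed

\section{Supporting lemmata}\label{sec:lemmata}

\begin{lemma}\label{lem:linear}
Inequality \eqref{eq:tangent} implies \eqref{eq:linear}.
\end{lemma}
\begin{proof}
We have $\operatorname{Re}\langle E',\cH E\rangle=\frac12\langle E'\diamond U,\cT(E\diamond U)\rangle$. So $\cH$ is symmetric and vanishes on $\ker\cP$. For horizontal $E$,
\[
\|E\diamond U\|_F^2=2\|EU^\dagger\|_F^2+2\|U^\dagger E\|_F^2\in[2/\tau,\,4]\cdot\|E\|_F^2 .
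\]
Thus the horizontal eigenvalues of $\eta\cH$ lie in $[(1-\beta_1)/(4\tau),1]\subset[\theta^2,1]$.

On pairs in $\ker\cP$, both $\sL$ and $\sL_0$ act as $(E,B)\mapsto(0,\mu B)$, and $\mu\le1-\theta$. On a horizontal eigenvector of $\eta\cH$ with eigenvalue $s$, the map $\sL$ acts as
\begin{equation}\label{eq:char}
\mathsf M(s)=\begin{pmatrix}1-s&\mu(1-s)\\-s&\mu(1-s)\end{pmatrix},\qquad\det(z-\mathsf M(s))=z^2-(1+\mu)(1-s)z+\mu(1-s).
\end{equation}
For $s\in[\theta^2,1]$ the discriminant is nonpositive, so both roots have modulus $\sqrt{\mu(1-s)}\le1-\theta$. The Schur triangular form gives $\|\mathsf M(s)^i\|\le e_i:=C(i+1)(1-\theta)^i$. This proves the first bound.

For the second, write a horizontal $E$ as $\Pi_\perp E+VJ\Sigma^{1/2}$, where $J$ is Hermitian and $\|J\|\le\sqrt\tau\|E\|$. Then $\cH_0E=\Pi_\perp E\Sigma+V(J\Sigma+\Sigma J)\Sigma^{1/2}$. Let $\pi(z)$ be an entry of $\mathsf M(z/4)^i$. It is a polynomial of degree at most $i$, bounded by $e_i$ on $[1/\tau,2]$, and
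\[
\pi(\cH_0)E=\Pi_\perp E\,\pi(\Sigma)+V\big(\pi(\sigma_k+\sigma_l)J_{kl}\big)_{k,l}\Sigma^{1/2}.
\]
If $\tau>1$, expand $\pi(u+v)=\sum_{j\le i}T_j(u)f_j(v)$ in the Chebyshev polynomials of $[1/\tau,1]$. On that interval $|T_j|\le1$ and $|f_j|\le2e_i$. So the middle matrix equals $\sum_jT_j(\Sigma)Jf_j(\Sigma)$ and has norm at most $2(i+1)e_i\|J\|$. For $\tau=1$ this bound is immediate. Since $\cP$ has norm at most $3\tau$ with respect to $\|\cdot\|$, we get
\[
\|\sL_0^ix\|\le C\tau^{3/2}(i+1)^2(1-\theta)^i\|x\|\le\Lambda q^i\|x\|.\qedhere
\]
\end{proof}

\paragraph{Three expansions.} Let $\Ad_g(X)=QXQ$ if $g$ is $x\mapsto Qx$, and $\Ad_g(X)=QX^\top Q$ if $g$ is $x\mapsto Q\bar x$. For Hermitian $X$ this equals $gXg^{-1}$. Any complex-linear map that multiplies each monomial by a real number has three expansions with real coefficients:
\begin{equation}\label{eq:exp}
X\mapsto\sum_Pa_P\Tr(PX)P=\sum_Pb_P\,PXP=\sum_Pc_P\,PX^\top P .
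\end{equation}
The changes of coordinates between $a$, $b$ and $c$ are orthogonal matrices with entries $\pm1/d$. To see this for one qubit, list the eigenvalues on $(I,\sigma_x,\sigma_y,\sigma_z)$. The first family gives twice the unit vectors. The second gives the rows of a Hadamard matrix, and the third gives those rows with the third entry negated. The general case follows by tensor products. The coefficient of $\Tr(P\,\cdot)P$ on $\Ad_g$ is $\chi_g(P)/d$.

Given $\cQ\subset\cG$ with $\id\in\cQ$, and real numbers $\lambda_g$, put
\[
\cK=\sum_{g\in\cQ\setminus\{\id\}}\lambda_g\Ad_g,\qquad\cE=\cR-\cK .
\]
From now on $a,b,c$ are the coefficients of $\cE$. For $W,Z\in\mathbb C^{d\times r}$, define the real-bilinear maps
\begin{gather*}
\cB_1(W,Z)=\cE(WZ^\dagger),\qquad\cB_2(W,Z):A\mapsto\cE(AW^\dagger)Z,\qquad\cB_3(W,Z):A\mapsto\cE(WA^\dagger)Z,\\
\cB_4(W,Z):A\mapsto\sum_{g\in\cQ\setminus\{\id\}}\lambda_g(gA)(gW)^\dagger Z,\qquad\cB_5(W,Z)=\big(1_{g\ne g'}(gW)^\dagger(g'Z)\big)_{g,g'\in\cQ}.
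\end{gather*}
All carry operator norms, with the Frobenius norm on $\mathbb C^{d\times r}$.

Let $p=20\log d$ and $\|X\|_{L_p}=(\EE\|X\|^p)^{1/p}$. Let $G'$ be an independent copy of $G$. We use two standard results.
\begin{itemize}
\item \emph{Noncommutative Khintchine inequality (NCK)} \cite{LP,Tro}. Let $X$ be a centered Gaussian linear map between Euclidean spaces of dimension at most $e^p$. If $\EE\|Xx\|^2\le v$ and $\EE\|X^\dagger x\|^2\le v$ for all unit vectors $x$, then $\|X\|_{L_p}\le C\sqrt{pv}$.
\item \emph{Gaussian matrices} \cite{Ver}. A $k\times l$ standard Gaussian matrix has $L_{p'}$ norm at most $C\sqrt{k+l+p'}$. If $l/k$ is at most a small constant, its least singular value is at least $\sqrt k/2$ with probability $1-e^{-\Omega(k)}$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
For both types of map, one can choose $\cQ$ and $\lambda_g$ with $|\cQ|\le d$ and $|\lambda_g|\le\beta$ for $g\ne\id$, such that
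\[
r|a_I|+|b_I|\le\xi,\qquad\max_{1\le i\le5}\|\cB_i(G,G')\|_{L_p}\le\xi,\qquad\text{where }\xi=C(M_0/M)^{1/4}.
\]
\end{lemma}
\begin{proof}
The maps $\cB_1,\cB_2,\cB_3$ arise by fixing two arguments of the form $\Tr(X_1^\dagger\cE(X_2X_3^\dagger)X_4)$. By \eqref{eq:exp}, this form equals each of
\begin{gather*}
\sum_Pa_P\Tr(X_3^\dagger PX_2)\Tr(X_1^\dagger PX_4),\qquad\sum_Pb_P\Tr(X_1^\dagger PX_2\,X_3^\dagger PX_4),\\
\sum_Pc_P\Tr(X_1^\dagger P\bar X_3\,X_2^\top PX_4).
\end{gather*}
Condition on $G$. To compute a variance in NCK, place $G$ in one slot and a matrix $A$ with $\|A\|_F=1$ in another. Then sum the squared modulus over matrix units in the other two slots, and divide by $d$. Use the expansion that pairs the slots of $G$ and $A$. By orthogonality of the monomials, the result is one of
\begin{equation}\label{eq:v}
v_a=r\sum_Pa_P^2|\Tr(A^\dagger PG)|^2,\qquad v_b=\sum_Pb_P^2\|A^\dagger PG\|_F^2,\qquad v_c=\sum_Pc_P^2\|A^\dagger P\bar G\|_F^2 .
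\end{equation}
Let $v$ be the supremum of these over $A$. Then $\|\cB_i(G,G')\|_{L_p}\le C\sqrt p\,\|\sqrt v\|_{L_p}$ for $i=1,2,3$.

\medskip\noindent\emph{Type (A).} The coefficient of $\cT$ on $\Ad_g$ is $\lambda_g=\frac1m\sum_{P\in S}\chi_g(P)$, and $\lambda_\id=1$. Each of the three coefficient vectors of $\cT$ has squared length $d/M$. Put $\zeta=(r/M)^{1/4}$ and $\cQ=\{g:|\lambda_g|\ge\zeta\}$. Then $r|\cQ|/d\le2\zeta^2$, and therefore
\[
r\|a\|_\infty,\ \|b\|_\infty,\ \|c\|_\infty\le3\zeta,\qquad\|a\|_2=\|b\|_2=\|c\|_2\le3\sqrt{d/M}.
\]
The suprema in \eqref{eq:v} are the squared norms of the block rows $(\sqrt r\,a_P\operatorname{vec}(PG))_P$, $(b_PPG)_P$ and $(c_PP\bar G)_P$. For each of them, one NCK variance is $r\|a\|_2^2/d\le9\zeta^4$. The other is $r^2\|a\|_\infty^2$, $\|b\|_\infty^2$ or $\|c\|_\infty^2$, respectively. So $\|\sqrt v\|_{L_p}\le C\sqrt p\,\zeta$, which gives the bound $Cp\zeta$ for $i\le3$.

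Let $\hat G=(gG)_{g\in\cQ}$ be a block row, and define $\hat G'$ likewise. NCK, applied to the unitary and antiunitary parts separately, gives $\|\hat G\|_{L_p}\le C\sqrt p$. We claim that, given $G$, both $\hat G^\dagger\hat G'$ and $\cB_4(G,G')$ have NCK variances at most $Cr|\cQ|\|\hat G\|^2/d$. In the four checks below we treat unitary and antiunitary terms separately. We use $g^{-1}=\pm g$ and $gg'=\pm g'g$, and subscripts $k,l$ denote columns.
\begin{itemize}
\item $\EE\|\hat G'^\dagger\hat Gx\|^2=\frac{r|\cQ|}d\|\hat Gx\|^2$.
\item The $(g,l)$ entry of $\hat G^\dagger\hat G'x$ is a sum over $k$ of inner products of $G'_k$ with a combination of the vectors $g'gG_l=\pm gg'G_l$. The coefficients have moduli $|x_{g',k}|$. So each of the $r|\cQ|$ entries has variance at most $C\|\hat G\|^2\|x\|^2/d$.
\item $\EE\|\cB_4(G,G')A\|_F^2=\frac rd\|\sum_g\lambda_g(gA)(gG)^\dagger\|_F^2\le\frac{r|\cQ|}d\|\hat G\|^2\|A\|_F^2$.
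\item The real adjoint of $\cB_4(G,G')$ is $\cB_4(G',G)$. Column $l$ of $\cB_4(G',G)A$ is $\sum_{k,g}\lambda_g(gA_k)\langle gG_k',G_l\rangle$. The matrix acting on $G_k'$, or on its conjugate, has squared Frobenius norm at most $|\cQ|\|A_k\|^2\|\hat G\|^2$. Sum over $k$ and $l$ and divide by $d$.
\end{itemize}
This proves the claim. Deleting the diagonal blocks of $\hat G^\dagger\hat G'$ at most doubles its norm. So NCK gives the bound $Cp\zeta$ for $i=4,5$ as well. Finally, $p\zeta=20(M_0/M)^{1/4}$.

\medskip\noindent\emph{Type (B).} Let $L_j$ be the set measured by setting $j$. Let $L_j'$ be the product set with factors $\{I,\sigma_x\}$, $\{\sigma_x,\sigma_z\}$, $\{I,\sigma_z\}$ at the letters $x,y,z$, respectively. Let $w_P$ and $w_P'$ count the sets $L_j$ and $L_j'$ that contain $P$. A one-qubit check and tensor products give
\begin{equation}\label{eq:D}
\cD(X):=\frac1M\sum_Pw_P\Tr(PX)P=\frac1M\sum_Pw_PPXP=\frac1M\sum_Pw_P'PX^\top P .
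\end{equation}
By (S3), $w_P'\le2$. Take $\cQ=\{Q:w_Q\ge2\}$, acting unitarily, and $\lambda_Q=w_Q/M$. By (S1), $\lambda_Q\le\beta$ for $Q\ne I$. We have $\cT=\cD-\cF$, where $\cF(X)=\sum_{Q\in\cQ}\frac{w_Q-1}M\Tr(QX)Q$.

Each of $\cF$ and $\Id+\cK$ has $|\cQ|$ terms with coefficients at most $1$. Its coefficients in the other two expansions are thus at most $|\cQ|/d\le(dM)^{-1/2}$ in modulus, by (S2). Hence $r|a_I|+|b_I|\le3r/M$, and
\[
a_P^2,\ b_P^2\le\frac{2\cdot1_{P\in S}}{M^2}+\frac2{dM},\qquad c_P^2\le\frac{4w_P'}{M^2}+\frac8{dM}.
\]
Insert these in \eqref{eq:v}. Using \eqref{eq:D} and the identities $\sum_P|\Tr PX|^2=d\|X\|_F^2$ and $\sum_PPXP=d\Tr(X)I$, we get
\[
v_a\le\frac{2r}M\big(\langle GA^\dagger,\cT(GA^\dagger)\rangle+\|G\|^2\big),\qquad v_b,\ v_c\le\frac8M\big(\|\cD(GG^\dagger)\|+r\|G\|^2\big).
\]

Define $\cB_0(W,Z)=|\cQ|(W^\dagger PZ)_{P\ne I}$, normed by the largest spectral norm of its entries. Its norm dominates those of $\cB_4$ and $\cB_5$. Given $G$, the matrix $G^\dagger PG'$ is $(G^\dagger G/d)^{1/2}$ times a standard $r\times r$ Gaussian matrix. A maximum over $d^2$ monomials costs a factor $d^{2/p}\le e$ in $L_p$. So (S2) gives $\|\cB_0(G,G')\|_{L_p}\le C\sqrt{(r+p)/M}$.

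Write $n_i=\|\cB_i(G,G)\|$. From $\cT=\Id+\cK+\cE$ and $\cD=\cT+\cF$ we obtain
\[
\langle GA^\dagger,\cT(GA^\dagger)\rangle\le\|G\|^2+n_0+n_2,\qquad\|\cD(GG^\dagger)\|\le(1+r)(\|G\|^2+n_0)+n_1 .
\]
The second uses $\|(\Id+\cK)(GG^\dagger)\|\le\|(QG)_{Q\in\cQ}\|^2\le\|G\|^2+n_0$. Thus $v\le\frac{Cr}M(\|G\|^2+n_0+n_1+n_2)$.

Let $\xi_*=\max_{0\le i\le3}\|\cB_i(G,G')\|_{L_p}$, which is finite. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent copies of $G$, and
\[
\cB_i(G,G)-\cB_i(G',G')=\cB_i(G_+,G_-)+\cB_i(G_-,G_+).
\]
For $i=0,1,2$, the mean of $\cB_i(G,G)$ has norm $0$, $r|a_I|$, $|b_I|$, respectively. Jensen's inequality therefore gives $\|n_i\|_{L_p}\le1+2\xi_*$. Altogether, $\xi_*\le C\sqrt{rp/M}\,(1+\xi_*)^{1/2}$. Since $M\ge M_0$, this implies $\xi_*\le C(M_0/M)^{1/2}$.
\end{proof}

The next lemma transfers these bounds from independent Gaussian matrices to frames, which may depend on each other in any way.

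\begin{lemma}\label{lem:transfer}
With probability at least $1-|\cW|^2d^{-14}$, all points of $\cC$ have least singular value at least $1/2$, and $\|\cB_i(W,Z)\|\le\eps[W][Z]$ on $\cC$ for all frames $W,Z$ and all $1\le i\le5$.
\end{lemma}
\begin{proof}
On an arc, the least singular value is at least that of the $d\times2r$ Gaussian matrix $(\gamma G_1,\gamma'G_2)$. So the first claim fails with probability at most $16d^4e^{-\Omega(d)}$.

We need two observations. First, let $\nu$ be a seminorm and $J$ a real-linear map of $\mathbb C^{d\times r}$. Then
\begin{equation}\label{eq:contr}
\|\nu(JG')\|_{L_p}\le\|J\|\,\|\nu(G')\|_{L_p},
\end{equation}
because a contraction is a convex combination of orthogonal maps. Second, let $u(s)$ be one of the arcs. For each $s$, the pair $(u(s),u'(s))$ has the law of $(G,G')$. Suppose $\psi\ge0$ and $\|\psi(G,G')\|_{L_p}\le1$. By the inequalities of Minkowski and Markov, with probability at least $1-16d^4e^{-p}$,
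\begin{equation}\label{eq:arc}
\int_0^{\pi/2}\psi(u(s),u'(s))\,ds\le e\pi/2<5\qquad\text{on every arc}.
\end{equation}

Fix $\cB=\cB_i$ and $W,Z\in\cW$, with Jacobians $J_W,J_Z$. Define the deterministic seminorm $\nu(A)=\|\cB(G',A)\|_{L_p}$. By Lemma~\ref{lem:gauss}, $\|\nu(G)\|_{L_p}\le\xi$. Consider
\[
\psi_1=\frac{\nu(J_Z(G)G')}{\xi\,\|J_Z(G)\|},\qquad\psi_2=\frac{\|\cB(J_W(G)G',Z(G))\|}{\|J_W(G)\|\,\nu(Z(G))},
\]
with $0/0=0$. Both have $L_p$ norm at most $1$, by \eqref{eq:contr} conditionally on $G$. Assume \eqref{eq:arc} for both, and for their analogues with the two arguments of $\cB$ exchanged.

Any two points of $\cC$ are joined by a path within at most three arcs. Join a point to its negative. Since $Z$ is odd, $\psi_1$ gives $2\nu(Z)\le15\xi\ell(Z)$ on $\cC$. Then $\psi_2$ and the product rule show that the values of $\cB(W,Z)$ at any two points of $\cC$ differ by at most $C\xi\ell(W)\ell(Z)$.

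The set $\cC$ is $\Gamma$-invariant. So $\cB(W,Z)$ lies within that distance of the average of $\cB(\gamma W,\gamma Z)$ over $\gamma\in\Gamma$. For $i=1$ this average is $a_I\Tr(WZ^\dagger)I$. For $i=2$ it is $A\mapsto b_IAW^\dagger Z$. For $i=3,4,5$ it vanishes. Indeed, conjugation by $\Gamma$ averages every non-identity monomial to zero. Moreover $\gamma=\sqrt{-1}\,I$ reverses the sign of $\cB_3$, and of $(gW)^\dagger(g'Z)$ when exactly one of $g,g'$ is antiunitary. Therefore
\[
\|\cB(W,Z)\|\le C\xi\ell(W)\ell(Z)+\xi\|W\|\|Z\|\le C\xi\eps^{-2}|W||Z|\le\eps|W||Z|,
\]
where the last step uses $M\ge C\eps^{-12}M_0$. A union bound gives the stated probability.

If $W$ or $Z$ is not a multiple of a listed frame, use the deterministic bound $\|\cB_i(W,Z)\|\le2d^{3/2}\|W\|\|Z\|$ together with $\eps d^3\ge d^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Work on the event of Lemma~\ref{lem:transfer}, at a point of $\cC$. For a possibly infinite block row of frames $W=(W_j)_j$, put $[W]^2=\sum_j[W_j]^2$. Let $\mathbf W$ be the block row $(gW)_{g\in\cQ\setminus\{\id\}}$. Let $\bm\lambda$ be block diagonal with blocks $\lambda_gI$. The bound on $\cB_5$ and the Cauchy--Schwarz inequality give, for such block rows $W,W'$,
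\begin{equation}\label{eq:gram}
\big\|\mathbf W^\dagger\mathbf W-\operatorname{diag}_g\big((gW)^\dagger(gW)\big)\big\|\le\eps[W]^2,\qquad\|\mathbf W^\dagger W'\|\le\eps[W][W'].
\end{equation}
In particular $\|\mathbf W\|^2\le(1+\eps)[W]^2$. We may assume $[Z]=1$.

(a) Rescale the terms so that $X=WW'^\dagger$ with $[W]^2=[W']^2\le\fc$. The bound on $\cB_1$ gives $\|\cE(X)\|\le\eps\fc$. As $X$ is Hermitian, $\cK(X)=\mathbf W\bm\lambda\mathbf W'^\dagger$. So $\|\cK(X)Z\|\le C\eps\fc$ by \eqref{eq:gram}. Also,
\[
\|\cK(X)\|=\big\|(\mathbf W^\dagger\mathbf W)^{1/2}\,\bm\lambda\,(\mathbf W'^\dagger\mathbf W')^{1/2}\big\|.
\]
Positive operators satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ \cite[Theorem X.1.1]{Bha}. Replacing both Gram matrices by their block diagonals thus changes the norm by at most $C\sqrt\eps\,\fc$. After the replacement, block $g$ has norm $|\lambda_g|\,\|(gW)(gW')^\dagger\|\le\beta\|X\|$.

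(b) Rescale so that $X=A\diamond W$ with $\|A\|_F^2=[W]^2\le\fa$. Note that $\|X\|_F\le2\fa$. The bounds on $\cB_2,\cB_3,\cB_4$ give
\[
\|\cR(X)Z-\mathbf W\bm\lambda\mathbf A^\dagger Z\|_F\le3\eps\fa .
\]
Since $g^{-1}=\pm g$, we have $\|(gA)^\dagger Z\|_F=\|A^\dagger(gZ)\|_F$ and $\|(gW)(gA)^\dagger Z\|_F=\|WA^\dagger(gZ)\|_F$. So \eqref{eq:gram} gives
\[
\|\mathbf W\bm\lambda\mathbf A^\dagger Z\|_F\le\beta\|WA^\dagger\mathbf Z\|_F+\sqrt{\eps\fa}\,\|A^\dagger\mathbf Z\|_F\le\beta\|X\mathbf Z\|_F+C\sqrt\eps\,\fa .
\]
Put $B=\mathbf Z\mathbf Z^\dagger/(1+\eps)\preceq I$. Expanding $\Tr\big(X(I-B)X(I-B)\big)\ge0$ gives
\[
\frac2{1+\eps}\|X\mathbf Z\|_F^2\le\|X\|_F^2+\|\mathbf Z^\dagger X\mathbf Z\|_F^2\le\|X\|_F^2+(C\eps\fa)^2,
\]
where the last step uses \eqref{eq:gram} again. This proves the bound in (b).

Finally, the derivative of a Hermitian field $\sum_jW_jW_j'^\dagger$ is $\frac12\sum_j(\dot W_j\diamond W_j'+\dot W_j'\diamond W_j)$, so $\fa=\fc/\eps$ is admissible.
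\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Let $u$ be a Haar unit vector, so that $\EE\langle u,Pu\rangle^2=1/(d+1)$ for $P\ne I$.

(a) For $g\ne\id$, put $X=uu^\dagger-\Ad_g(uu^\dagger)$. Then $\EE(\Tr PX)^2=2(1-\chi_g(P))/(d+1)$. Let $\lambda$ and $\lambda'$ be the means of $\chi_g$ over $S$ and over all monomials. Then $|\lambda'|\le1/d$, and
\[
\frac{1-\lambda}{1-\lambda'}=\frac{\EE\|\cA(X)\|_2^2}{\EE\|X\|_F^2}\in[1-\delta_2,1+\delta_2].
\]

(b) If $N$ settings measure $S$, one of them measures at least $m/N$ elements of $S$. A vector $v$ of that basis has $\sum_{P\in S}\langle v,Pv\rangle^2\ge m/N$. For $u$, the same sum has mean at most $2m/d$. The RIP bounds the ratio of these two quantities by $11/9$.

(c) For $P\ne I$ and $n\ge3$, a random $L_j$ contains $P$ with probability at most $1/3$. The same holds for $L_j'$ and every $P$. By Hoeffding's inequality, all the corresponding counts $w_P,w_P'$ are at most $M/2$, except with probability $2d^2e^{-M/18}$. This gives (S1).

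The sum $\Upsilon=\sum_{j<k}|L_j\cap L_k|$ has mean at most $M^2(4/3)^n\le M^2d^{0.416}$. So (S2) fails with probability at most $M^{5/2}d^{-0.084}$. Condition (S3) fails with probability at most $M^3(7/9)^n$. For $M\le d^{1/50}$, both are at most $d^{-1/30}$.

For $M\le\sqrt d$, Markov's inequality gives $Md-|S|\le\Upsilon\le Md/10$, except with probability $10d^{-0.084}$. By \eqref{eq:D}, $\sum_Pw_P\chi_g(P)$ equals $dw_Q$ or $dw_Q'$, where $Q$ is the monomial defining $g$. So the bias is at most $(1/2+1/10)/0.9=2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Part (a) follows from the definition of $\chi_g$. For (b), the two states differ only on monomials in $\{\sigma_x,\sigma_y\}^{\otimes n}$. Only a setting with no letter $z$ measures one of these.

The polynomial in \eqref{eq:char} equals $1+(1+2\mu)(1-s)$ at $z=-1$. So it has a root below $-1$ when $s>2$. It equals $s$ at $z=1$, so it always has a root of modulus at least $1-\sqrt s$. For $\mu=0$, the number $1-s$ is a root.

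(c) With probability $1-o(1)$, some vector $v$ of the first basis has $d|\langle v,U\rangle|^2\ge\frac12\log d$. Choose its phase so that $\langle v,U\rangle$ is real, which makes $v$ horizontal. The monomials of that basis alone give $\operatorname{Re}\langle v,\cH v\rangle\ge2d|\langle v,U\rangle|^2/M\ge9$. So $\eta\cH$ has an eigenvalue above $2$.

(d) Let $e_1,\dots,e_r$ be the standard basis of $\mathbb C^r$. Test $\cH$ on $Ve_1e_1^\dagger$ and $Ve_re_r^\dagger$, using \eqref{eq:tangent}. Its largest horizontal eigenvalue is at least $2(1-\beta_1)\sigma_1$, and its smallest is at most $4\sigma_r$. So $\eta\cH$ has a horizontal eigenvalue $s$ with either $s>2$ or $s\le C/\tau$.
\end{proof}

\end{document}
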